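# Tight bounds for incremental facility location with growing coverage and growing service costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two incremental versions of the uncapacitated facility location problem admit constant competitive ratios. In one, the number $\ell$ of customers to be served grows. In the other, a factor $\lambda$ on the service costs grows. We show that the two guarantees cannot be combined, and we determine the loss up to constant factors, always comparing with the optimum for the current pair $(\ell,\lambda)$. With $n$ customers, a precomputed plan whose facility sets are nested in both parameters can be forced to have ratio $\Omega(\sqrt n)$, even on the line, and a plan with ratio $O(\sqrt n)$ always exists. An online algorithm that knows the instance and observes the parameters as they grow has ratio $\Omega(\log\log n)$, even with randomization, on the line and with equal opening costs. For metric service costs and arbitrary opening costs, we give a deterministic polynomial time algorithm with ratio $O(\log\log n)$. Both online bounds also hold when assignments are permanent and each is paid for once, at the factor in force when it is made.

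**Keywords:** incremental algorithm, facility location problem, robust location, competitive ratio, lower bound

## 1 Introduction

An instance of the uncapacitated facility location problem consists of facilities with opening costs, $n$ customers, and a service cost for each pair of a facility and a customer. The robust version of Charikar et al. [4], denoted $\ell$-RFLP, asks for a cheapest way to serve some $\ell$ of the customers. In the incremental facility location problem (IncFLP) of Arulselvan, Maurer and Skutella [2], the customers are connected one at a time, in an order of our choice, and every prefix is compared with the corresponding $\ell$-RFLP. They show that a constant ratio can be kept for all $\ell$ at once.

In this work, we ask whether this guarantee can be strengthened to withstand a rise in the service costs. We multiply these costs by a factor $\lambda$ and let both $\ell$ and $\lambda$ increase, without knowing which of them will grow faster.

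### Motivation

The IncFLP models a network that is built in stages. During a long rollout, the traffic per customer or the price of laying a connection may rise while the coverage is being extended. The two developments favour different sites. Growing coverage rewards a site that reaches many customers, while growing service costs reward a site whose customers are very close. Either development alone can be handled by doubling, because for each budget there is one solution that lasts longest. With two parameters there are many incomparable solutions of this kind, and the planner has to choose among them.

### Previous work

For fixed $\lambda$, the framework of [2] is 4-competitive with an exact solver for the $\ell$-RFLP, and 8-competitive in polynomial time. The same paper gives examples with ratio close to 3. For $\ell=n$ and growing $\lambda$, Plaxton [12] constructs nested facility sets with a constant ratio; see also Lin et al. [9]. These results rest on doubling, which Chrobak et al. [5] isolate as the online bidding problem. Kozma [8] recently determined the exact ratio of another one-parameter problem, incremental $k$-center. We know of no earlier bound for the problem in which $\ell$ and $\lambda$ grow together.

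In online facility location the adversary names the customers, and the optimal ratio is $\Theta(\log n/\log\log n)$ [6]. Our adversary only names their number. A doubly logarithmic ratio, in the range of the production costs, occurs in the capital investment problem of Azar et al. [3], where the available options arrive online.

We use several known ideas. The radii in Section 3 are a discrete form of those of Mettu and Plaxton [10], and the customer prices follow Pál and Tardos [11]. Discarding expensive facilities, so that one facility may remain unpaid, comes from [4]. Our online lower bound combines clusters of geometrically growing size, as in [2], with a halving adversary of the kind used for online set cover [1]. Our bounds for plans balance one expensive solution against many cheap ones, as in universal set cover [7].

### Contribution

We determine the optimal competitive ratio, up to constant factors, in the following settings.

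| Setting | Service costs | Optimal ratio | Theorems |
|---|---|---|---|
| Online, with reassignment or with fixed assignments paid once | metric | $\Theta(\log\log n)$ | 4.1, 5.1 |
| Online, with reassignment | arbitrary | $\Theta(\log n)$ | 5.2, 6.1 |
| Precomputed plan of facility sets | metric or arbitrary | $\Theta(\sqrt n)$ | 5.3, 6.2 |

The lower bounds allow randomization and unlimited running time, and the metric ones hold on the line. The upper bounds are deterministic. We claim polynomial running time only for the first row.

The first row contains the IncFLP as the case of constant $\lambda$. It shows that no constant ratio survives when service costs may rise unpredictably. The first two rows also show that the triangle inequality reduces the optimal ratio exponentially, whereas in [2] it is needed only for efficient computation.

### Organization

Section 2 defines the problems. Section 3 describes the online algorithm, and Section 4 analyzes it. The three lower bounds are in Section 5, which can be read directly after Section 2. Section 6 gives the two remaining upper bounds, and Section 7 lists open questions.

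## 2 Problem definition

Let $F$ be the set of facilities and $R$ the set of customers, with $n=|R|\ge 9$. Facility $i$ has opening cost $f_i\ge0$, and $d(i,j)\ge 0$ is the cost of serving customer $j$ from $i$. The instance is *metric* if $d$ comes from a metric space containing $F\cup R$, where several elements may share a location.

For $A\subseteq F$, let $f(A)=\sum_{i\in A}f_i$, and let $d_\ell(A)$ be the sum of the $\ell$ smallest values $\min_{i\in A}d(i,j)$ over $j\in R$. We set $d_\ell(\emptyset)=\infty$. A *request* is a pair $q=(\ell,\lambda)$ with $\ell\in\{1,\dots,n\}$ and $\lambda>0$. Requests are ordered componentwise. We write

$$\operatorname{cost}(A;\ell,\lambda)=f(A)+\lambda\, d_\ell(A),\qquad OPT(\ell,\lambda)=\min_{A\subseteq F}\operatorname{cost}(A;\ell,\lambda).$$

Thus $OPT(\ell,\lambda)$ is the optimum of the $\ell$-RFLP with scaled service costs. It is nondecreasing in both arguments. We consider three models.

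**Plans.** A plan specifies a set $A(q)\subseteq F$ for every request, with $A(q)\subseteq A(q')$ whenever $q\le q'$. Its cost at $q$ is $\operatorname{cost}(A(q);q)$.

**Online, with reassignment.** The algorithm knows the instance and receives requests $q_1\le q_2\le\cdots$ one at a time. It answers with sets $A_1\subseteq A_2\subseteq\cdots$, and its cost at $q_t$ is $\operatorname{cost}(A_t;q_t)$. Here, as for plans, both the served customers and their assignments may change.

**Online, with fixed assignments.** The requests are $q_t=(t,\lambda_t)$ with $\lambda_1\le\lambda_2\le\cdots$. In step $t$ the algorithm chooses $A_t\supseteq A_{t-1}$ and permanently assigns a new customer $j_t$ to some $i_t\in A_t$. Its cost at $q_t$ is

$$f(A_t)+\sum_{s\le t}\lambda_s\,d(i_s,j_s).$$

For $\lambda_t\equiv1$ this is the IncFLP.

A plan or algorithm is *$\rho$-competitive* if its cost at every request $q$ is at most $\rho\cdot OPT(q)$. The benchmark in all three models is therefore the cost of building a network from scratch at the current factor. In the randomized case we take the expected cost, and the requests do not depend on the random choices.

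## 3 Algorithm $FacScale(F,R)$

In this section and the next, the instance is metric. The algorithm works in phases, each with a budget $B>0$. A binary search among the solutions of cost at most $B$ would give ratio $O(\log n)$; see Theorem 6.1. To do better, we construct solutions that consist of a monotone part and at most one further facility. The search can then be restricted to $O(\log n)$ price levels. All the following objects depend on $B$.

### Prices

The set of *levels* is $P=\{2B,B,B/2,\dots,p_0\}$, where $p_0=B/2^{\lceil\log_2n\rceil}\le B/n$. Let $D=|P|=\lceil\log_2n\rceil+2$. We ignore all facilities with $f_i>B$.

For a facility $i$ and a level $p$, the *ball* $N(i,p)$ consists of the $\max\{1,\lceil f_i/p\rceil\}$ customers nearest to $i$. Its radius $r(i,p)$ is the largest distance from $i$ to one of them. If there are not enough customers, we set $r(i,p)=\infty$. Define

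$$\delta_p(j)=\min_i\max\{r(i,p),d(i,j)\},\qquad C_p(\lambda)=\{j\in R:\lambda\,\delta_p(j)\le p\},$$

and $C_{p_0/2}(\lambda)=\emptyset$. The sets $C_p(\lambda)$ grow with $p$ and shrink as $\lambda$ grows.

The *price* of customer $j$ at $\lambda$ is the least level $p$ with $j\in C_p(\lambda)$, or $\infty$ if there is none. Let $\pi(\ell,\lambda)$ be the $\ell$-th smallest price and let

$$V(\ell,\lambda)=\sum_{k=1}^{\ell}\pi(k,\lambda).$$

Both functions are nondecreasing in both arguments. A request $q$ is *admissible* if $V(q)\le7B$. Every request below an admissible one is admissible.

### Items

For each level $p$, scan the facilities of finite radius in nondecreasing order of $r(i,p)$. Select a facility if its ball is disjoint from the balls selected earlier at this level. Each selected pair $a=(i,p)$ is a *facility item* of level $p$. It is located at $i$ and has ball $N(a)$, radius $r(a)$ and weight $w(a)=f_i\le p\,|N(a)|$. Put

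$$Q(a)=\{j:\delta_p(j)<r(a)\}\ \cup\bigcup_{a'\text{ before }a\text{ at level }p}N(a').$$

For a request $(\ell,\lambda)$, the item $a$ is

- *alive* if $\lambda\, r(a)\le p$;
- *exposed* if $N(a)\cap C_{p/2}(\lambda)=\emptyset$;
- *active* if it is exposed and $|C_{p/2}(\lambda)\cup Q(a)|<\ell$;
- *paid* if it is exposed and $|C_{p/2}(\lambda)\cup Q(a)\cup N(a)|<\ell$.

A second kind of item accounts for fixed assignments. For each $k\in\{1,\dots,n\}$ and $p\in P$ there is a *token* $\langle k,p\rangle$ of level $p$ and weight $p$. It is always alive. It is both active and paid if $k\le\ell$ and $p\le\pi(k,\lambda)$, and it is neither otherwise.

Let $S(q)$ be the set of items that are alive and active at $q$, and let $G(q)$ be the set of paid items. To *buy* a facility item means to open its facility. Buying a token has no effect outside the analysis.

### Phases and stages

We first open all facilities of cost zero. They are optimal as long as $OPT(q)=0$. At the first request with positive optimum, we initialize $B$ to the smallest positive number among the $f_i$ and the $\lambda d(i,j)$. Whenever the current request is not admissible, we double $B$ until it is. A *phase* consists of the requests handled with the same budget.

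A phase is divided into *stages*. Consider a stage with first request $q_0=(\ell_0,\lambda_0)$, and let $G_0=G(q_0)$. For admissible $(\ell,\lambda)$ define

$$z(\ell,\lambda)=\min\{w(S(\ell,\lambda')\setminus G_0):\lambda'\ge\lambda,\ (\ell,\lambda')\text{ admissible}\},$$

and let $\theta=z(q_0)$. A later request $q$ of the phase continues the stage if

$$z(q)\le2\theta\quad\text{and}\quad w(G(q)\setminus G_0)<\theta. \tag{1}$$

Otherwise it starts a new stage.

Call an admissible request $q=(\ell,\lambda)$ with $\ell\ge\ell_0$ *cheap* if $w(S(q)\setminus G_0)\le2\theta$. Write $\beta(\lambda)=\pi(\ell_0,\lambda)$. For each level $p$, choose a cheap request $(e_p,\eta_p)$ with $\beta(\eta_p)>p$ and with $e_p$ as large as possible. Set $e_p=0$ if there is none. Since $e_p$ is nonincreasing in $p$, the set

$$I(\ell,\lambda)=\{p\in P: p\ge\beta(\lambda),\ e_p\ge\ell\}$$

is an interval of levels. It can only shrink during the stage.

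**Handling a request $q$ of a phase:**

1. Buy $G(q)$.
2. If $q$ is the first request of the phase or violates (1), start a new stage at $q$. Buy a set $S(\ell_0,\lambda')$ attaining the minimum that defines the new $\theta$.
3. Otherwise, if $I(q)$ is nonempty and none of its levels has been probed in this stage, *probe* a median $p$ of $I(q)$ by buying $S(e_p,\eta_p)$.
4. Otherwise, if $I(q)$ is empty, buy $S(q)$.

With fixed assignments, we finish every step by connecting an unserved customer that is nearest to the open facilities.

## 4 Analysis

**Theorem 4.1.** *On metric instances, $FacScale$ is a deterministic polynomial time algorithm that is $O(\log\log n)$-competitive in both online models.*

We first show that the budget never becomes too large.

**Lemma 4.2.** *If $OPT(q)\le B$, then $q$ is admissible.*

*Proof.* Let $q=(\ell,\lambda)$. Consider a facility $i$ that serves a nonempty set $X$ in an optimal solution. Put $c=f_i+\lambda\sum_{j\in X}d(i,j)\le B$ and $\bar c=c/|X|$. At least $\lceil|X|/2\rceil$ customers of $X$ satisfy $\lambda d(i,j)\le2\bar c$.

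For $j\in X$, let $p$ be the least level that is at least $\max\{2\bar c,\lambda d(i,j)\}$. It exists because this maximum is at most $2B$. We have $f_i/p\le|X|/2$, so $\lambda r(i,p)\le2\bar c\le p$ and $j\in C_p(\lambda)$. The price of $j$ is therefore at most $p_0+4\bar c+2\lambda d(i,j)$, and the prices in $X$ sum to at most $|X|p_0+6c$. Summing over the facilities gives $V(q)\le np_0+6\,OPT(q)\le7B$. $\square$

The next lemma describes how the sets $S(q)$ depend on the request.

**Lemma 4.3.** *Let $q=(\ell,\lambda)$ be admissible.*

*(a) An item that is active (paid) at $q$ is active (paid) at every $q'\ge q$. Moreover, $S(k,\lambda)\subseteq S(q)$ for $k\le\ell$.*

*(b) Every active item has level at most $\pi(q)$. Every active item of level $\pi(q)$ is alive.*

*(c) The set $S(q)\setminus G(q)$ is empty or consists of one facility item of level $\pi(q)$.*

*(d) $w(G(q))\le28B$ and $w(S(q))\le29B$.*

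*Proof.* We omit the argument $\lambda$ of the sets $C_p$.

(a) This follows from the monotonicity of $C_{p/2}$ and $\pi$, and from the fact that being alive does not depend on $\ell$.

(b) The statement is clear for tokens. Let $a$ be a facility item of level $p$. If $p>\pi(q)$, then $|C_{p/2}|\ge\ell$, so $a$ is not active. If $p=\pi(q)$ and $a$ is not alive, then $C_p\subseteq Q(a)$ and $|C_p|\ge\ell$, so again $a$ is not active.

(c) Every customer in the ball of an item $a'$ of level $p$ has $\delta_p(j)\le r(a')$. Hence every alive facility item $a$ of level $p$ satisfies

$$C_{p/2}\cup Q(a)\cup N(a)\subseteq C_p. \tag{2}$$

If $p<\pi(q)$, then $|C_p|<\ell$, so $a$ is paid whenever it is active. Now let $a$ and $a'$ be active facility items of level $\pi(q)$, with $a$ before $a'$. Then $Q(a)\cup N(a)\subseteq Q(a')$, so $a$ is paid. Only the last active facility item of this level can be unpaid.

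(d) Let $u_p=\max\{0,\ell-|C_{p/2}|\}$. This is the number of $k\le\ell$ with $\pi(k,\lambda)\ge p$, so $\sum_p p\,u_p\le2V(q)$. The paid tokens of level $p$ weigh $p\,u_p$ in total.

Suppose that level $p$ has paid facility items, and let $a$ be the last one. Their balls are disjoint, avoid $C_{p/2}$ and lie in $Q(a)\cup N(a)$. Together they contain at most $u_p$ customers, so these items weigh at most $p\,u_p$. Thus $w(G(q))\le4V(q)\le28B$. By (c), $w(S(q))\le w(G(q))+B$. $\square$

We now bound the service costs. Distances to a set of items refer to the locations of its facility items. This is the only place where we use the triangle inequality.

**Lemma 4.4.** *Let $q=(\ell,\lambda)$ be admissible. At least $\ell$ customers lie within distance $8\pi(q)/\lambda$ of $S(q)$. Moreover, $\lambda\,d_\ell(S(q))\le56B$.*

*Proof.* For every customer $j$ with finite $\delta_p(j)$, there is a facility item $a$ of level $p$ with

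$$r(a)\le\delta_p(j)\quad\text{and}\quad d(a,j)\le3\delta_p(j). \tag{3}$$

Indeed, the facility attaining $\delta_p(j)$ was either selected, or its ball meets a selected ball of no larger radius.

We go through the levels $p\le\pi(q)$ in increasing order. Assume that all customers of $C_{p/2}$ are within $4p/\lambda$ of $S(q)$, which is vacuous for $p=p_0$. Call an alive facility item $a$ of level $p$ *early* if $|C_{p/2}\cup Q(a)|<\ell$. If an early item is exposed, it belongs to $S(q)$. Otherwise its ball, of radius at most $p/\lambda$, contains a customer of $C_{p/2}$. In both cases it is within $5p/\lambda$ of $S(q)$.

Suppose that all alive facility items of level $p$ are early. By (2), this holds whenever $p<\pi(q)$. Then (3) shows that all of $C_p$ is within $8p/\lambda$ of $S(q)$. This continues the induction if $p<\pi(q)$, and it proves the first claim if $p=\pi(q)$.

In the remaining case $p=\pi(q)$. Let $a$ be the first alive item of this level that is not early. All items before $a$ are alive and early. By (3) and the definition of $Q(a)$, every customer of $Q(a)$ is within $3p/\lambda$ of one of them. So all customers of $C_{p/2}\cup Q(a)$ are within $8p/\lambda$ of $S(q)$, and there are at least $\ell$ of them.

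Applying the first claim to $S(k,\lambda)\subseteq S(q)$ for $k=1,\dots,\ell$ gives $\lambda\,d_\ell(S(q))\le8V(q)\le56B$. $\square$

The main step is to bound the cost of a stage. Step 4 may be executed many times, but we show that everything it adds lies in a single cheap solution.

**Lemma 4.5.** *Apart from the sets $G(q)$ of its requests, a stage buys items of total weight at most $(2\log_2D+5)\theta$.*

*Proof.* Step 2 buys weight $\theta$ outside $G_0$. Between consecutive probes the interval $I(q)$ loses at least half of its levels. There are thus at most $\log_2D+1$ probes, each of weight at most $2\theta$ outside $G_0$.

It remains to bound step 4 by $2\theta$. Let $(\hat\ell,\bar\lambda)$ be the last request of the stage that has been handled by step 4. By (1), there is a cheap request $\hat q=(\hat\ell,\hat\lambda)$ with $\hat\lambda\ge\bar\lambda$. We claim that every request $q=(\ell,\lambda)$ handled by step 4 in this stage satisfies

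$$S(q)\setminus G(q)\subseteq S(\hat q)\setminus G_0. \tag{4}$$

Let $p=\beta(\lambda)$. As $I(q)$ is empty, $e_p<\ell\le\hat\ell$. The maximality of $e_p$ therefore excludes $\beta(\hat\lambda)>p$. Since $\hat\lambda\ge\lambda$, we obtain $\beta(\hat\lambda)=p$.

The request $(\ell_0,\lambda)$ is admissible and $\lambda\ge\lambda_0$. The definition of $\theta$ and condition (1) give

$$w(S(\ell_0,\lambda)\setminus G_0)\ge\theta>w(G(q)\setminus G_0).$$

Hence there is an item $a\in S(\ell_0,\lambda)\setminus G(q)$. By Lemma 4.3(a) and (c), $S(q)\setminus G(q)=\{a\}$.

Since $a$ is not paid at $q$, it is not paid at $(\ell_0,\lambda)$. By Lemma 4.3(c), its level is $\pi(\ell_0,\lambda)=p$. It is still active at the admissible request $(\ell_0,\hat\lambda)$, and $\pi(\ell_0,\hat\lambda)=p$. By Lemma 4.3(b), it is alive at $\hat\lambda$. It follows that $a\in S(\hat q)$. Also $a\notin G_0$, because $G_0\subseteq G(q)$. This proves (4), whose right-hand side has weight at most $2\theta$. $\square$

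**Lemma 4.6.** *The items bought in a phase with budget $B$ have total weight $O(B\log\log n)$.*

*Proof.* Let the stages have first requests $q^1,\dots,q^K$ and values $\theta_1,\dots,\theta_K$. For $k<K$, put $g_k=w(G(q^{k+1})\setminus G(q^k))$. We claim that

$$\theta_{k+1}\ge2\theta_k-2g_k. \tag{5}$$

This is trivial if $g_k\ge\theta_k$. Otherwise $q^{k+1}$ violates the first condition of (1), so $z(q^{k+1})>2\theta_k$ for the function $z$ of stage $k$. Replacing $G(q^k)$ by $G(q^{k+1})$ lowers this value by at most $g_k$, which gives (5).

By Lemma 4.3, $\sum_kg_k\le28B$ and $\theta_K\le29B$. Summing (5) yields

$$\sum_{k=1}^K\theta_k\le2\theta_K+2\sum_{k<K}g_k\le114B.$$

The sets $G(q)$ of the phase are nested. By Lemma 4.5, the total weight is at most $28B+114B(2\log_2D+5)$. $\square$

*Proof of Theorem 4.1.* Let $q=(\ell,\lambda)$ be the current request. If $OPT(q)=0$, the algorithm has paid nothing. Otherwise the initial budget is at most $OPT(q)$, and Lemma 4.2 shows that the current budget satisfies $B\le2\,OPT(q)$. The budgets of all phases so far sum to at most $2B$. By Lemma 4.6, the total weight bought is $O(\log\log n)\cdot OPT(q)$. This bounds the opening cost.

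After handling $q$, the algorithm owns $S(\ell,\lambda')$ for some admissible $(\ell,\lambda')$ with $\lambda'\ge\lambda$. This is immediate after steps 2 and 4. In all other cases, some $p\in I(q)$ has been probed. Then $e_p\ge\ell$ and $\beta(\eta_p)>p\ge\beta(\lambda)$, so $\lambda'=\eta_p$ works.

With reassignment, Lemma 4.4 now bounds the service cost by $56B$.

With fixed assignments, consider step $t$ and the corresponding $\lambda'\ge\lambda_t$. By Lemma 4.4, at least $t$ customers are within $8\pi(t,\lambda')/\lambda'$ of an open facility, and one of them is still unserved. The step therefore costs at most $8\pi(t,\lambda')$. This is eight times the weight of the token $\langle t,\pi(t,\lambda')\rangle\in S(t,\lambda')$, which has been bought. Different steps are charged to different tokens, so the total service cost is at most eight times the total weight.

Finally, the sets $S$ and $G$ and the prices depend on $\lambda$ only through the at most $Dn|F|$ comparisons $\lambda d(i,j)\le p$. All optimizations in Section 3 can thus be done by enumeration. The number of budget doublings is polynomial in the encoding length of the instance and the requests. $\square$

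## 5 Lower bounds

Our first example consists of separate clusters in which a larger size comes with a larger radius. Raising $\ell$ rules out the small clusters, and raising $\lambda$ rules out the large ones. The adversary can therefore shrink the interval of useful clusters from either end.

**Theorem 5.1.** *For every $n\ge9$ there is an instance on the line, with $n$ customers and unit opening costs, on which every randomized algorithm has ratio at least $\frac12\lfloor\log_2\log_3n\rfloor$ in both online models.*

*Proof.* Let $h=\lfloor\log_2\log_3n\rfloor$, $m=2^h-1$, $M=2n^2$ and $L=2M^{2m+2}$. For $i=1,\dots,m$, place facility $i$ at $iL$ and a cluster of $3^i$ customers at $iL+M^{2i}$. This uses fewer than $3^{m+1}\le n$ customers. Place the others at $-L$. Every distance between a customer and a facility is at least $M^{2m+2}$, except between cluster $i$ and facility $i$.

With an interval $[a,b]\subseteq\{1,\dots,m\}$ we associate the request

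$$q[a,b]=(3^a,\ M^{-2b-1}).$$

Opening facility $a$ shows that $OPT(q[a,b])\le1+n/M$. At this request, a connection costs less than $M$ only if it joins a cluster $i\le b$ to its own facility. If no facility of $[a,b]$ is open, such connections exist for at most $\sum_{i<a}3^i<3^a/2$ customers.

We draw intervals $J_1\supset\dots\supset J_h$ with $|J_s|=2^{h-s+1}-1$, starting from $J_1=[1,m]$. To obtain $J_{s+1}$, delete the first element of $J_s$ and keep the left or the right half of the rest, each with probability $1/2$. The requests $q[J_1],\dots,q[J_h]$ are nondecreasing.

With reassignment, we present exactly these requests. With fixed assignments, we move to $q[a,b]$ by first setting the factor to $M^{-2b-1}$ and then continuing until step $3^a$. The left end of the interval increases each time, so at least $\frac23\cdot3^a$ customers are connected at this factor. In both models, the cost at $q[J_s]$ is thus at least $M$ unless a facility of $J_s$ is open.

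Suppose that an algorithm has ratio $\rho<h/2$. Its expected cost at each $q[J_s]$ is at most $K=\rho(1+n/M)<h$. So with probability at least $1-h/M$, some facility of $J_s$ is open after $q[J_s]$. For $s<h$, the first such facility lies outside $J_{s+1}$ with conditional probability at least $1/2$. The sets $J_1\setminus J_2,\dots,J_{h-1}\setminus J_h$ and $J_h$ are disjoint. Counting the open facilities in them gives

$$\frac h2\Big(1+\frac nM\Big)>K\ge\Big(1-\frac hM\Big)\frac{h+1}2.$$

This implies $M<hn+h(h+1)<2n^2$, a contradiction. $\square$

The example needs exponentially many customers in terms of $m$ because its clusters are disjoint. Without the triangle inequality they can be nested.

**Theorem 5.2.** *For every $n\ge 9$ there is an instance with unit opening costs and non-metric service costs on which every randomized online algorithm with reassignment has ratio at least $\frac12\lfloor\log_2(n+1)\rfloor$.*

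*Proof.* Let $h=\lfloor\log_2(n+1)\rfloor$, $m=2^h-1$ and $M=2n^2$. For facilities $i\le m$ and customers $j\le n$, let $d(i,j)=M^{2i}$ if $j\le i$, and $d(i,j)=M^{2m+2}$ otherwise. The request $q[a,b]=(a,M^{-2b-1})$ has optimum at most $1+n/M$. If no facility of $[a,b]$ is open, at most $a-1$ customers have a connection of cost less than $M$. The random intervals and the calculation in the previous proof now apply unchanged. $\square$

A plan is more constrained than an online algorithm. Its set at a request must contain its sets at all smaller requests, including incomparable ones that never occur in the same sequence.

**Theorem 5.3.** *For every $n\ge9$ there is an instance on the line with $n$ customers on which every randomized plan has ratio at least $\frac13\lfloor\sqrt{n/2}\rfloor$.*

*Proof.* Let $k=\lfloor\sqrt{n/2}\rfloor$, $m=k^2$ and $M=6m$. Place a facility of cost zero at the origin. For $j=1,\dots,m$, place customer $j$ at $M^{2j}$ and facility $j$, of cost 1, at $M^{2j}+M^{2j-2}$. Place a facility $*$ of cost $k$ at $-M^{2m+2}$, together with the remaining $n-m\ge m$ customers.

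Consider the request $q_j=(j,M^{1-2j})$. Serving customers $1,\dots,j-1$ from the origin and customer $j$ from facility $j$ shows that $OPT(q_j)\le1+m/M$.

Suppose that neither $j$ nor $*$ is open. A customer $i$ with $j<i\le m$ is at distance $M^{2i-2}\ge M^{2j}$ from facility $i$. A customer $i$ with $j\le i\le m$ is at distance at least $M^{2i}/2$ from every facility other than $i$. The customers at $*$ are at distance at least $M^{2m+2}$ from every open facility. Hence only $j-1$ customers can be closer than $M^{2j}/2$ to an open facility, and the cost at $q_j$ is at least $M/2$.

Assume that a plan has ratio $\rho<k/3$. Its expected cost at $q_j$ is less than $k/2$. Therefore $A(q_j)$ contains $*$ with probability at most $1/2$, and it contains neither $j$ nor $*$ with probability at most $k/M\le1/6$. So it contains $j$ with probability at least $1/3$.

The request $q=(m,1/M)$ satisfies $q\ge q_j$ for all $j$. The expected opening cost of $A(q)$ is thus at least $m/3=k^2/3$. Opening only $*$ shows that $OPT(q)\le k$. Hence $\rho\ge k/3$, a contradiction. $\square$

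## 6 Upper bounds for arbitrary service costs

We show that Theorems 5.2 and 5.3 are tight. We use neither the triangle inequality nor any limit on the running time. The facilities of cost zero are always open, which settles the requests with optimum zero.

Budgets in this section are powers of two with integer exponents. For a budget $B$, let $\mu_B(\lambda)$ be the largest $\ell$ with $OPT(\ell,\lambda)\le B$, or 0 if there is none. It is nonincreasing in $\lambda$.

For each $x\in\{1,\dots,n\}$, fix a set $X_B(x)$ of opening cost at most $B$ such that

$$\operatorname{cost}(X_B(x);x,\lambda)\le B\quad\text{whenever}\quad OPT(x,\lambda)\le B.$$

Such a set exists. Each facility set has cost at most $B$ on an initial segment of the factors $\lambda$, and we take one with the largest segment, or the empty set if all segments are empty.

**Theorem 6.1.** *For arbitrary service costs there is a deterministic $O(\log n)$-competitive online algorithm with reassignment.*

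*Proof.* At a request $q=(\ell,\lambda)$, take the budget with $OPT(q)\le B<2\,OPT(q)$. If no set $X_B(x)$ with $x\in[\ell,\mu_B(\lambda)]$ has been chosen yet, choose and open the one for a median of this interval. The service cost is then at most $B$. For a fixed budget the interval only shrinks, so at most $\log_2n+1$ sets are chosen. The total opening cost is at most $2B(\log_2n+1)$. $\square$

**Theorem 6.2.** *Every instance has a deterministic plan with ratio at most $170\sqrt n$.*

*Proof.* Build a binary search tree on $\{1,\dots,n\}$ by recursively choosing medians. The *span* of a node is the interval of keys in its subtree. A span at depth $t$ has size at most $s_t=n/2^t$, so $s_t\ge1$ at every nonempty depth.

Fix a budget $B$. A node $x$ at depth $t$ with span $[u,v]$ is *good* if there is a set $Y$ with $f(Y)\le B\sqrt{s_t}$ such that

$$\operatorname{cost}(Y;v,\lambda')\le B\sqrt{s_t}\quad\text{whenever}\quad OPT(u,\lambda')\le B.$$

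Attach such a set to $x$ if it is good, and attach $X_B(x)$ otherwise. In both cases the attached set has opening cost at most $B\sqrt{s_t}$.

A request $q=(\ell,\lambda)$ *triggers* the node if $u\le\ell$ and $v\ge\mu_B(\lambda)$. The ancestors of a triggered node are triggered. A triggered node is *used* if it has no good proper ancestor. Let $A(q)$ consist of the facilities of cost zero and the sets attached to the used nodes, over all budgets $B<2\,OPT(q)$. A node that is used at $q$ is used at every $q'\ge q$, so this is a plan. Fix $q$, and let $B^*$ be the budget with $OPT(q)\le B^*<2\,OPT(q)$.

*Service cost.* Consider the budget $B^*$ and the highest node $x$ in $[\ell,\mu_{B^*}(\lambda)]$. Its span contains this interval, so it is triggered. If $x$ or one of its ancestors is good, the highest such node is used, and its set serves $q$ at cost at most $B^*\sqrt n$. Otherwise $x$ is used, and $X_{B^*}(x)$ serves $q$ at cost at most $B^*$.

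*Opening cost.* Fix $B\le B^*$ and let $\mu=\mu_B(\lambda)$. Call a triggered node *inner* if $\mu<u$ and $v\le\ell$. The span of any other triggered node contains $\mu$ or $\ell$, so there are at most two of those at each depth.

Let $t_0$ be the least $t\ge0$ with $B\sqrt{s_t}<B^*$. Every inner node at a depth less than $t_0$ is good. Indeed, $u>\mu$ and $OPT(u,\lambda')\le B$ imply $\lambda'<\lambda$, so an optimal set for $q$ can serve as $Y$.

It follows that at most four nodes are used at each depth $t\le t_0$. At a depth $t>t_0$, at most $4s_{t_0}/s_t$ nodes are used. Their total opening cost is at most

$$4B\sum_{t\le t_0}\sqrt{s_t}+4Bs_{t_0}\sum_{t:\,s_t\ge1}\frac1{\sqrt{s_t}}\le14B\sqrt n+14\min\{nB,\ (B^*)^2/B\}.$$

Over all $B\le B^*$, the first terms sum to at most $28B^*\sqrt n$. Splitting at $B=B^*/\sqrt n$ shows that the second terms sum to at most $56B^*\sqrt n$. Together with the service cost, this gives $85B^*\sqrt n\le170\sqrt n\cdot OPT(q)$. $\square$

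## 7 Conclusions

The constant guarantees for growing coverage and for growing service costs cannot be obtained together. On metric instances, the optimal ratio is $\Theta(\sqrt n)$ for precomputed plans and $\Theta(\log\log n)$ for online algorithms, so the ability to react to the observed growth matters a great deal. Our results leave the constants for the one-parameter problem of [2] unchanged.

Several questions remain. We have not optimized the constants in Theorem 4.1, and we do not know the leading constant of the optimal online ratio. The example in Theorem 5.3 uses unequal opening costs and an exponentially wide range of factors $\lambda$. How good can a plan be when the opening costs are equal, or when this range is polynomial? Finally, does the doubly logarithmic bound extend to connected facility location?
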